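# The Exact Exponent of the Minimax Noise Sensitivity near the Phase Transition of Compressed Sensing

Claude

*Autonomous unpublished manuscript*

***Abstract*—Suppose that a $k$-sparse $n$-vector is observed through $m=k+r$ linear equations with i.i.d. Gaussian coefficients and Gaussian noise, and that $k/n\to\varepsilon\in(0,1)$. For $3\le r=o(n)$, the bounds proved by Reeves and Donoho place the minimax noise sensitivity between a multiple of $n/r$ and $\exp\{(2n/r)(H(\varepsilon)+o(1))\}$, where $H$ is the binary entropy. We close this gap on the exponential scale. For all $2\le r=o(n)$, the minimax noise sensitivity equals $\exp\{(2n/r)(\Lambda_r(\varepsilon)+o(1))\}$, where $\Lambda_r$ is given by a one-dimensional $L^{1+2/r}$ operator norm.**

**The exponent $\Lambda_r(\varepsilon)$ is smaller than $H(\varepsilon)$ by a margin independent of $r$, so the earlier upper bound improves by a factor exponential in $n/r$. For $r=2$ the exponent is explicit in terms of a polylogarithm. We also obtain the exact exponential rate at which the large system sensitivity diverges as the sampling rate decreases to $\varepsilon$.**

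## I. INTRODUCTION

A basic task in compressed sensing is to estimate a vector $x\in\mathbb R^n$ with at most $k$ nonzero entries from

$$y=Ax+w, \tag{1}$$

where $A$ is a known $m\times n$ Gaussian matrix and $w\sim\mathcal N(0,\sigma^2I)$. The noise sensitivity [2] of an estimator is its mean-squared error divided by $\sigma^2$. Reeves and Donoho [1] studied its minimax value $M_n^*(m,k)$ and located the phase transition at $m\approx k$.

This paper determines the cost of operating near that transition. The regime of interest is

$$n\to\infty,\qquad k/n\to\varepsilon\in(0,1),\qquad 2\le r:=m-k=o(n). \tag{2}$$

The excess $r$ may be fixed or may grow. For $r\ge3$, the analysis of maximum likelihood (ML) in [1, Theorems 1 and 2] gives

$$M_n^*(m,k)\le\exp\Big\{\frac{2n}{r}\big(H(\varepsilon)+o(1)\big)\Big\}, \tag{3}$$

while the lower bound proved there is of order $n/r$. We show that, throughout (2),

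$$M_n^*(m,k)=\exp\Big\{\frac{2n}{r}\big(\Lambda_r(\varepsilon)+o(1)\big)\Big\} \tag{4}$$

for an exponent $\Lambda_r(\varepsilon)<H(\varepsilon)$ defined below. At $\varepsilon=0.2$, the value illustrated in [1], the entropy is about $0.500$ nats, whereas $0.411\le\Lambda_r\le0.438$ for every $r\ge2$.

### A. Problem Formulation

The entries of $A$ are i.i.d. $\mathcal N(0,1/m)$, which is the normalization in which the bounds of [1] are derived. Let $\mathcal B_n(k)$ be the set of vectors with at most $k$ nonzero entries, and put

$$M_n^*(m,k)=\inf_g\sup_{x\in\mathcal B_n(k)}\sup_{\sigma>0}\frac{\mathbb E\|g(A,y)-x\|^2}{n\sigma^2},\qquad M^*(\delta,\varepsilon)=\limsup_{n\to\infty}M_n^*(\lceil\delta n\rceil,\lceil\varepsilon n\rceil).$$

Logarithms and entropies are natural. We write $\varphi_b$ for the $\mathcal N(0,b^2I)$ density in the dimension of its argument, and $\varphi=\varphi_1$. For an integer $r\ge2$, set

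$$\rho=2/r,\qquad p=1+\rho,\qquad a=\int_{\mathbb R}\varphi^p=(2\pi)^{-\rho/2}p^{-1/2}\in[5^{-\rho},2^{-\rho}].$$

The exponent in (4) is defined by

$$\theta_r(\lambda)=\sup_{\alpha\in\mathbb R,\ h\in L^p(\mathbb R)}\frac{\|\alpha\varphi+\varphi*h\|_p^p}{a|\alpha|^p+\lambda^{-\rho}\|h\|_p^p},\qquad \Lambda_r(\varepsilon)=\inf_{\lambda>0}\Big\{\frac1\rho\log\theta_r(\lambda)-\varepsilon\log\lambda\Big\}. \tag{5}$$

The Young and Hölder inequalities give $\theta_r(\lambda)\le(1+\lambda)^\rho$. Taking $h=0$, or $\alpha=0$ with $h$ slowly varying, gives $\theta_r(\lambda)\ge\max(1,\lambda)^\rho$. Hence $0\le\Lambda_r\le H$. Since they are also concave, the functions $\Lambda_r$ are equicontinuous on compact subsets of $(0,1)$.

### B. Relation to Previous Work

The closest work is [1]. For i.i.d. signals, Wu and Verdú [3] constructed stable decoders whose Lipschitz bounds are exponential in $1/(\delta-\varepsilon)$. Verzelen [4] proved minimax lower bounds that are exponential in $k\log(n/k)/m$, with an unspecified constant in the exponent. Guo, Ghosh, Weng and Maleki [5] found the sharp minimax risk when $k/n\to0$ and $k\log(n/k)/m\to0$.

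The replica formula, used heuristically in [1], has since been proved [6]–[8]. It describes typical behavior for a fixed i.i.d. prior and a fixed noise level. It does not address (2), where the relevant signal-to-noise ratio diverges and rare events can determine the risk. We know of no earlier matching exponents in this regime.

Several of our tools are borrowed. Bounding an error probability by a fractional moment is Gallager's method [9], and the link between such moments and Rényi entropy is Arikan's [10]. Our estimator combines pairwise tests by Birgé's rule [11], and its weights come from Gagliardo's iteration [12]. Lemma 8 adapts the one-measurement argument of Reeves and Pfister [6], the adaptive interpolation of Barbier and Macris [8], and the I-MMSE identity [13] to moments of order $p>1$. Talagrand [14] studied such moments for spin glasses.

## II. UPPER BOUNDS

Our first result replaces $H$ by $\Lambda_r$ in (3). The estimator does not know the noise level, and the noise need not be Gaussian. The proof is in Section IV.

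**Theorem 1.** *Under (2), there are estimators $\hat x=g(A,y)$ such that, uniformly over $x\in\mathcal B_n(k)$ and deterministic $w\ne0$,*

$$\mathbb E\|\hat x-x\|^2\le\exp\Big\{\frac{2n}{r}\big(\Lambda_r(\varepsilon)+o(1)\big)\Big\}\,\|w\|^2 .$$

*In particular, $M_n^*(m,k)$ is at most the right-hand side of (4).*

The following heuristic explains the power $2/r$. A wrong support at distance $D$ fits as well as the true one with probability about $(\sigma/D)^r$. If $G$ wrong supports are considered as plausible as the true one, the worst choice of $D$ gives a sensitivity of about $G^{2/r}$. ML treats all $\binom nk$ supports alike. Our estimator ranks them by their fitted coefficients, which makes the moment of order $2/r$ of $G$ exponentially smaller.

The next result, proved in Section VII, measures the gain. Let $\operatorname{Li}_{1/2}(z)=\sum_{j\ge1}z^j/\sqrt j$.

**Theorem 2.** *For every $\varepsilon\in(0,1)$ and $r\ge2$,*

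$$0<H(\varepsilon)+\frac{1-\varepsilon}{2}\log(1-\varepsilon)\le\Lambda_{r+1}(\varepsilon)\le\Lambda_r(\varepsilon)\le\Lambda_2(\varepsilon)<H(\varepsilon),$$

*and*

$$\Lambda_2(\varepsilon)=\min_{0<z<1}\big\{(1-\varepsilon)\log\operatorname{Li}_{1/2}(z)-\log z\big\}.$$

In particular, $\Lambda_\infty(\varepsilon)=\lim_{r\to\infty}\Lambda_r(\varepsilon)$ exists and lies strictly between $0$ and $H(\varepsilon)$.

## III. LOWER BOUNDS

The exponent in Theorem 1 cannot be lowered. The proof is in Section V.

**Theorem 3.** *Under (2), $M_n^*(m,k)$ is at least the right-hand side of (4). This remains true if the estimator is told $\sigma$.*

Together, the two bounds have the following consequences.

**Corollary 4.** *For every $\eta>0$ there is a constant $C_\eta$ such that all integers with $k\ge1$ and $k+2\le m\le n$ obey*

$$\Big|\log\big(1+M_n^*(m,k)\big)-\frac{2n}{m-k}\Lambda_{m-k}\Big(\frac kn\Big)\Big|\le\frac{\eta n}{m-k}+C_\eta. \tag{6}$$

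*Moreover, for $\varepsilon\in(0,1)$ and $k/n\to\varepsilon$,*

$$\lim_{n\to\infty}M_n^*(k+2,k)^{1/n}=\min_{0<z<1}\frac{\operatorname{Li}_{1/2}(z)^{1-\varepsilon}}{z},\qquad \lim_{\delta\downarrow\varepsilon}\,(\delta-\varepsilon)\log M^*(\delta,\varepsilon)=2\Lambda_\infty(\varepsilon). \tag{7}$$

*Proof:* Lemma 7 below, with $\lambda=1$ and summed over supports, shows that ML has sensitivity at most $C(n/r)^2\binom nk^{2/r}$. So both terms on the left of (6) lie between $0$ and $(2n/r)H(k/n)+2\log(n/r)+C$.

If no $C_\eta$ exists, there is therefore a sequence of triples with $n/r\to\infty$ along which the left side exceeds $\eta n/r$. Pass to a subsequence on which $k/n$ converges. The preceding bound excludes the limits $0$ and $1$. Theorems 1 and 3, with equicontinuity, exclude all other limits. This proves (6).

The first limit in (7) is (4) with $r=2$. For the second, let $n\to\infty$ in (6), then $\delta\downarrow\varepsilon$, and then $\eta\downarrow0$. ∎

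## IV. PROOF OF THEOREM 1

From now on **the entries of $A$ are $\mathcal N(0,1)$**. This rescales $x$ and divides squared errors by $m$. Put

$$N=\binom nk,\qquad \kappa=\rho m,\qquad c_n=(e/m)^{k/2}.$$

Under (2) we have $\kappa\to\infty$ and $\rho n=O(\kappa)$. Factors $m^\rho$ and fixed powers of $\kappa$ are $e^{o(\kappa)}$. Fix $\eta\in(0,1/10)$. Constants may depend on $\eta$ and $\varepsilon$, and $n$ is taken large.

Let $\nu$ be the sum of the Lebesgue measures on the $N$ coordinate subspaces of dimension $k$. For $f\in L^p(\nu)$, define

$$Uf(z)=\int\varphi(z-x)f(x)\,\nu(dx),\qquad T_bf(A,y)=\int\varphi_b(y-Ax)f(x)\,\nu(dx),$$

with $\|T_bf\|_p^p=\mathbb E\int|T_bf|^p\,dy$. Let $\Gamma=a^{-(n-k)}\|U\|_{p\to p}^p$. The following lemma is proved in Section VI.

**Lemma 5.** *Let $k/n\to\varepsilon\in(0,1)$, $2\le r=o(n)$ and $0\le m-k=o(n)$. (Here $m-k$ need not equal $r$.)*

*(a) $\Gamma\ge1$ and $\log\Gamma=\rho n(\Lambda_r(\varepsilon)+o(1))$.*

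*(b) Fix $b,B>0$. Uniformly over $f\ge0$ supported in a ball of radius $B$,*
$$\|T_bf\|_p^p\le e^{o(\kappa)}c_n^\rho\,\Gamma\,\|f\|_p^p .$$

*(c) Let $b=\sqrt\eta/2$. There are constants $B,\beta>0$ such that, for large $n$, some nonzero $f\ge0$ obeys*
$$\|T_bf\|_p^p\ge e^{-2\eta\kappa}c_n^\rho\,\Gamma\,\|f\|_p^p .$$
*This $f$ is supported in a ball of radius $B$, on vectors with exactly $k$ nonzero entries, at most $\eta n$ of which have magnitude below $\beta/\sqrt m$.*

We also need one kernel that dominates a range of Gaussian kernels. With $\tau=\sqrt\eta/4$, define on $\mathbb R^m$

$$\psi(y)=(2\pi e)^{-m/2}\max\{\|y\|/\sqrt m,\ \tau\}^{-m-1}.$$

Then

$$\|\psi\|_1\le\frac{2m}\tau,\qquad \log\psi\text{ is }\frac{2\sqrt m}\tau\text{-Lipschitz},\qquad \varphi_b\le2\psi\ \text{ for }2\tau\le b\le1. \tag{8}$$

The first two properties follow from polar coordinates and differentiation. The third is immediate when $\|y\|\le\tau\sqrt m$. Otherwise, with $u=\|y\|/(b\sqrt m)$, we have $\varphi_b/\psi=bu\,(ue^{(1-u^2)/2})^m\le u^2e^{(1-u^2)/2}\le2$.

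The weights used to rank supports are supplied by the next lemma, proved in Section IV-A.

**Lemma 6.** *Under (2), there is a constant $L$ and, for large $n$, a function $f:\mathbb R^n\to(0,\infty)$ such that $\log f$ is $Lm$-Lipschitz and, for every $x$,*

$$\mathbb E\Big(\int_{\|u-x\|\le3}\psi\big(A(x-u)\big)f(u)\,\nu(du)\Big)^\rho\le e^{4\eta\kappa}c_n^\rho\,\Gamma\,f(x)^\rho .$$

**The estimator.** For each set $S$ of $k$ indices, let $u_S$ be the least squares fit supported on $S$, and let $e_S=\|y-Au_S\|$. Let $\zeta>0$ be a constant, to be taken sufficiently small.

For a pair with $u_S\ne u_{S'}$, let $D$ be the integer power of two with $D\le\|u_S-u_{S'}\|<2D$. If

$$\max(e_S,e_{S'})\le\min\big\{N^{1/r}\min(e_S,e_{S'}),\ \zeta D\sqrt m\big\}, \tag{9}$$

the set with the smaller value of $e_S^r/f(u_S/D)$ beats the other. If (9) fails, the set with the smaller residual beats the other. Ties are broken in a fixed order.

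Let $\mathcal D(S)$ be the largest distance from $u_S$ to the fit of a set that beats $S$, or zero if there is none. The estimate is $\hat x=u_{\hat S}$, where $\hat S$ minimizes $\mathcal D$.

Fix $x$ and $w\ne0$, and put $\sigma=\|w\|/\sqrt m$. Choose $S_0$ containing the support of $x$. Write $u_0$ and $e_0\le\|w\|$ for its fit and residual. Unless their fits coincide, one of $\hat S$ and $S_0$ beats the other. Thus

$$\|\hat x-u_0\|\le\max\{\mathcal D(\hat S),\mathcal D(S_0)\}=\mathcal D(S_0). \tag{10}$$

**Exceptional supports.** Let $d_S=\|x_{S^c}\|$, and let $A_S$ consist of the columns indexed by $S$. The following variant of [1, Lemma 7] is proved in Section IV-B.

**Lemma 7.** *Let $k\ge1$ and $r\ge2$. For each $S$ there is a random variable $X_S\ge\|u_S-x\|$ with $\mathbb EX_S\le2\sqrt m(d_S+\sigma)$ and the following property. For all $\lambda>0$ and all events $\mathcal E$ determined by $(X_S,A_S^TA_S)$,*

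$$\mathbb E\big[X_S^r\,1\{e_S\le\lambda\|w\|\}\,1_{\mathcal E}\big]\le(C\lambda\kappa\sigma)^r\,\mathbb P[\mathcal E]^{1/(2r+1)},$$

*where $C$ is an absolute constant.*

Every $S$ that beats $S_0$ has $e_S\le N^{1/r}\|w\|$. Call a set satisfying this inequality a *contender*. Call a contender *exceptional* if one of the following holds:

- (E1) $e_S\le N^{-1/r}\|w\|$.
- (E2) $\det(\gamma mI+A_S^TA_S)^{-1/2}<c_ne^{-\eta m}$.
- (E3) $X_S>N^{6/r}\kappa\sigma$ if $r\ge3$, or $X_S>2\sqrt m\,N^{10}(d_S+\sigma)$ if $r=2$.

The constant $\gamma>0$ is chosen as follows. The Marchenko–Pastur law of ratio one has logarithmic mean $-1$. So for small $\gamma$, the mean of $\log\det(\gamma mI+A_S^TA_S)$ is at most $-2\log c_n+\eta m$. This function of $A_S$ is $\gamma^{-1/2}$-Lipschitz. By Gaussian concentration, (E2) has probability at most $e^{-\gamma\eta^2m^2/2}$.

Let $X^*$ be the maximum of $X_S$ over exceptional contenders (zero if there are none), and let $X_0=\|u_0-x\|+\sigma$. We claim that

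$$\mathbb E(X^*)^2+\mathbb EX_0^2\le C\kappa^2\sigma^2. \tag{11}$$

For $X_0$, apply Lemma 7 with $\lambda=1$. For (E1), sum the lemma over $S$ with $\lambda=N^{-1/r}$.

In the other cases take $\lambda=N^{1/r}$, so that the sum over $S$ is at most $N^2(C\kappa\sigma)^r\max_S\mathbb P[\mathcal E]^{1/(2r+1)}$. For (E2) the last factor is at most $N^{-2}$, because $r=o(n)$. The same holds for (E3) with $r=2$, by Markov's inequality.

For (E3) with $r\ge3$, let $\bar X$ be the maximum of $X_S$ over all contenders. The same sum gives $\|\bar X\|_3\le\|\bar X\|_r\le CN^{2/r}\kappa\sigma$. Now use $\mathbb E[\bar X^21\{\bar X>t\}]\le\mathbb E\bar X^3/t$ with $t=N^{6/r}\kappa\sigma$. This proves (11).

**Reduction to one scale.** For a power of two $D$, let $\mathcal F_D$ be the event that $X_0\le\zeta D$ and that $S_0$ is beaten by a nonexceptional $S$ with $D\le\|u_S-u_0\|<2D$. By (10) and (11),

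$$\mathbb E\|\hat x-x\|^2\le C\zeta^{-2}\kappa^2\sigma^2+C\sum_DD^2\,\mathbb P[\mathcal F_D]. \tag{12}$$

Only $O(\kappa^2)$ terms of the sum are nonzero. Indeed, on $\mathcal F_D$ we have $\sigma\le D$ and $D/2\le\|u_S-x\|\le3D$. For $r\ge3$ this forces $\sigma\le D\le2N^{6/r}\kappa\sigma$. For $r=2$, since $d_S\le\|u_S-x\|$, it forces

$$\tfrac13\le D/\max(d_S,\sigma)\le8\sqrt m\,N^{10}.$$

Here $\max(d_S,\sigma)$ is within a factor $\sqrt k$ of $\sigma$ or of one of the at most $k$ nonzero $|x_i|$. This leaves $O(kn)=O(\kappa^2)$ values of $D$.

It therefore suffices to prove

$$\mathbb P[\mathcal F_D]\le e^{11\eta\kappa}\,\Gamma\sigma^2/D^2. \tag{13}$$

Given (13), the risk (12) is at most $e^{12\eta\kappa}\Gamma\sigma^2$. Theorem 1 then follows from Lemma 5(a) on letting $\eta$ tend to zero slowly with $n$.

**The bound at one scale.** Rescaling $x$ and $w$, we may take $D=1$. Suppose that $S$ witnesses $\mathcal F_1$.

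If (9) failed for the pair $S,S_0$, we would have $e_S\le e_0\le\zeta\sqrt m$, and hence $e_0>N^{1/r}e_S$. This implies (E1), which is excluded. So (9) holds, and

$$e_S\le\zeta\sqrt m,\qquad f(u_S)\,e_S^{-r}\ge f(u_0)\|w\|^{-r}\ge e^{-\eta m}f(x)\|w\|^{-r}, \tag{14}$$

provided $L\zeta\le\eta$.

Let $t$ be the power of two with $t/2<e_S/\sqrt{\eta m}\le t$. Since $N^{-1/r}\le e_S/\|w\|\le N^{1/r}$, it belongs to a deterministic set $\mathcal T$ of $O(\kappa)$ numbers, each at most $2\zeta/\sqrt\eta$. Define

$$Y=\sum_{t\in\mathcal T}\int_{1/2\le\|u-x\|\le3}\varphi_t(y-Au)f(u)\,\nu(du).$$

For $h$ supported on $S$, we have $\|y-A(u_S+h)\|^2=e_S^2+\|Ah\|^2$. A centered Gaussian vector with covariance $t^2(\gamma mI+A_S^TA_S)^{-1}$ has norm at most $2t/\sqrt\gamma$ with probability at least $3/4$. As (E2) fails,

$$\int_{\|h\|\le2t/\sqrt\gamma}\varphi_t\big(y-A(u_S+h)\big)\,dh\ge\tfrac34(2\pi t^2)^{-r/2}e^{-3\eta m/2}c_n .$$

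For small $\zeta$, the points $u=u_S+h$ in this integral satisfy $1/2\le\|u-x\|\le3$ and $f(u)\ge e^{-\eta m}f(u_S)$. Also $(2\pi t^2)^{-r/2}\ge e^{-o(m)}(e_S/\sqrt m)^{-r}$. With (14), this shows that

$$Y\ge e^{-4\eta m}c_n\sigma^{-r}f(x)\quad\text{on }\mathcal F_1. \tag{15}$$

To bound $\mathbb EY^\rho$, write $A=\sqrt{1-\eta}\,A_1+\sqrt\eta\,A_2$ with independent standard Gaussian matrices. Then

$$\mathbb E_{A_2}\,\varphi_t(y-Au)=\varphi_b\big(w+\sqrt{1-\eta}\,A_1(x-u)\big),\qquad b^2=t^2+\eta\|x-u\|^2\in[4\tau^2,1].$$

If $2\zeta\le\eta\tau$, then (8) and the bound $\psi(\sqrt{1-\eta}\,z)\le e^{\eta m}\psi(z)$ show that this is at most $2e^{2\eta m}\psi(A_1(x-u))$. Since $\rho\le1$, Jensen's inequality in $A_2$ and Lemma 6 give

$$\mathbb EY^\rho\le e^{7\eta\kappa}c_n^\rho\,\Gamma f(x)^\rho .$$

Markov's inequality, (15) and $\rho r=2$ now yield (13). ∎

### A. Proof of Lemma 6

For $f\ge0$, define

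$$K_A(v)=\sup_{\|v'\|\le3}\psi(Av')e^{-Lm\|v-v'\|},\qquad \Phi f(x)=\Big[\mathbb E\Big(\int K_A(x-u)f(u)\,\nu(du)\Big)^\rho\Big]^{1/\rho}.$$

Let $\lambda^\rho=e^{4\eta\kappa}c_n^\rho\Gamma$. We will show that, for a large constant $L$,

$$\|\Phi f\|_p\le\tfrac12\lambda\|f\|_p . \tag{16}$$

Granting this, put $f_0(x)=e^{-Lm\|x\|}$ and $f_{i+1}=f_0+\Phi f_i/\lambda$. The sequence increases and obeys $\|f_i\|_p\le2\|f_0\|_p$. Each term satisfies $f_i(x)\le e^{Lm\|x-x'\|}f_i(x')$, because $K_A$ does. The limit $f$ is therefore finite everywhere and has the required Lipschitz property. Monotone convergence gives $\Phi f\le\lambda f$, which implies the lemma.

To prove (16), note that $K_A(v)\le\psi(Av)$ when $\|A\|\le L\tau\sqrt m/2$, by (8). For large $L$, this norm bound fails with probability at most $e^{-Lm}$. In all cases $K_A(v)\le\psi(0)e^{-Lm(\|v\|-3)_+}$. Hence

$$K_A(v)\le\psi(Av)1\{\|v\|\le4\}+K_A'(v),\qquad K_A'\ge0,\qquad \mathbb EK_A'(v)\le\psi(0)e^{-Lm\|v\|/4}.$$

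Define $\Phi_1$ and $\Phi_2$ like $\Phi$, using these two summands. Subadditivity of $t\mapsto t^\rho$ gives $\|\Phi f\|_p^\rho\le\|\Phi_1f\|_p^\rho+\|\Phi_2f\|_p^\rho$.

By Jensen's inequality, $\Phi_2$ is dominated by the linear operator with symmetric kernel $\psi(0)e^{-Lm\|x-u\|/4}$. For large $L$, the norm of that operator is at most

$$N\psi(0)\int_{\mathbb R^k}e^{-Lm\|h\|/4}dh\le N\tau^{-m-1}(C/L)^km^{-k/2}\le c_n .$$

For $\Phi_1$ we use duality: $\|\Phi_1f\|_p^\rho$ is the supremum of $\int h\,(\Phi_1f)^\rho d\nu$ over $h\ge0$ with $\|h\|_p=1$. For $o\in\mathbb R^n$, let $h_o$ and $f_o$ be the restrictions of $h$ and $f$ to the balls about $o$ of radii $B$ and $B+4$, respectively. Put $G_o(y)=\int\psi(y-Au)f_o(u)\,\nu(du)$. If $V_B$ is the volume of a ball of radius $B$ in $\mathbb R^n$, then

$$\int h\,(\Phi_1f)^\rho d\nu\le\frac1{V_B}\int\Big[\mathbb E\int h_o(x)\,G_o(Ax)^\rho\,\nu(dx)\Big]do. \tag{17}$$

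Take $b=\eta\tau/2$. Both $\log\psi$ and $\log G_o$ have the Lipschitz constant in (8), so Jensen's inequality gives

$$\psi\le e^{\eta m}\,\psi*\varphi_b,\qquad G_o^\rho\le e^{\eta\kappa}\,G_o^\rho*\varphi_b .$$

By the Hölder and Young inequalities and Lemma 5(b), the bracket in (17) is at most

$$e^{2\eta\kappa}\|\psi\|_1^\rho\,\|T_bh_o\|_p\|T_bf_o\|_p^\rho\le e^{2\eta\kappa+o(\kappa)}c_n^\rho\,\Gamma\,\|h_o\|_p\|f_o\|_p^\rho .$$

Hölder's inequality in $o$ gives

$$\frac1{V_B}\int\|h_o\|_p\|f_o\|_p^\rho\,do\le(1+4/B)^{\rho n/p}\|f\|_p^\rho,$$

and the prefactor is at most $e^{\eta\kappa}$ for a large constant $B$. Altogether,

$$\|\Phi f\|_p^\rho\le\big(e^{3\eta\kappa+o(\kappa)}\Gamma+1\big)c_n^\rho\|f\|_p^\rho,$$

which implies (16). ∎

### B. Proof of Lemma 7

Let $z=Ax_{S^c}+w$, and write $A_S=OW^{1/2}$ with $W=A_S^TA_S$. The frame $O$ is uniformly distributed, and $O,W,z$ are independent. Hence

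$$O^Tz=\|z\|\sqrt{1-\xi^2}\;\omega,\qquad e_S=\xi\|z\|,$$

where $\omega$ is a uniform unit vector, $\xi^2\sim\mathrm{Beta}(r/2,k/2)$, and $\xi,\omega,W,z$ are independent. We use the standard bound $\mathbb P[\xi\le t]\le(t\sqrt{em/r})^r$, which follows from [15, Lemma 2.2].

Since $u_S-x=-x_{S^c}+W^{-1/2}O^Tz$, we may take

$$X_S=d_S+\|z\|\,\|W^{-1/2}\omega\|.$$

The variable $\|W^{-1/2}\omega\|^{-2}$ is $\chi^2_{r+1}$, which gives the bound on $\mathbb EX_S$.

By Anderson's inequality, $d_S/\|z\|$ is stochastically smaller than $1/\chi_m$, and hence than $1/\chi_{r+1}$. The formula for chi-square moments then gives $\big\|X_S/\|z\|\big\|_{L^{r+1/2}}\le C/\sqrt r$. Integrating first over $\xi$ bounds the expectation in the lemma by

$$\big(\lambda\|w\|\sqrt{em/r}\big)^r\,\mathbb E\big[(X_S/\|z\|)^r1_{\mathcal E}\big].$$

Hölder's inequality with exponents $(2r+1)/(2r)$ and $2r+1$ finishes the proof. ∎

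## V. PROOF OF THEOREM 3

Suppose that estimators $g_\sigma$ satisfy $\mathbb E\|g_\sigma-x\|^2\le R\sigma^2$ for all $x\in\mathcal B_n(k)$ and $\sigma>0$, where now $w\sim\mathcal N(0,\sigma^2I)$. We will bound $\|T_bf\|_p^p$ from above in terms of $R$.

Take $f,b,B,\beta$ from Lemma 5(c), and let $o$ be the center of the ball. Put $\ell=\lfloor\sqrt m\rfloor$. A single prime denotes the first $k-\ell$ rows of $A$, $y$ or $w$, and a double prime denotes the other $r+\ell$ rows.

Let $T'$ be $T_b$ formed from $A'$. Minkowski's inequality in $y''$ gives $\|T_bf\|_p^p\le b^{-\rho(r+\ell)}\|T'f\|_p^p$, so

$$\|T'f\|_p^p\ge e^{-3\eta\kappa}c_n^\rho\,\Gamma\,\|f\|_p^p. \tag{18}$$

**Good points.** Let $\zeta=\beta\sqrt\eta/2$ and $\sigma\le\sigma_0:=\eta\tau/8$. For $x$ with $f(x)>0$ and support $S$, let $\mathcal S$ be the event that all of the following hold:

- (i) $\|g_\sigma(A,y)-x\|\le\zeta$.
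- (ii) $\det(A_S^TA_S)^{-1/2}\le c_ne^{\eta m}$.
- (iii) $\|w'\|\le4\sigma\sqrt m$ and $\|y''-A''o\|\le4(B+1)\sqrt{r+\ell}$.

Say that $x$ is *$\sigma$-good* for $A'$ if $\mathbb P[\mathcal S\mid A']\ge1/4$. For every fixed $j$ and large $n$,

$$\mathbb P[x\text{ is not }\sigma\text{-good}]\le4R\sigma^2/\zeta^2+e^{-jm}. \tag{19}$$

To see this, note that (iii) fails with conditional probability at most $1/8$. By Markov's inequality, (i) fails with conditional probability above $1/4$ only on a set of $A'$ of probability at most $4R\sigma^2/\zeta^2$.

For (ii), apply Gram–Schmidt to the first $k$ rows of $A_S$. This gives $\det(A_S^TA_S)\ge k!\prod_{i\le k}(\xi_i/i)$ with independent $\xi_i\sim\chi_i^2$, and $k!\ge c_n^{-2}e^{-r}$. So (ii) holds if the products over $i\le\ell$ and over $i>\ell$ both exceed $e^{-\eta m/2}$.

The first product is independent of $A'$, and its logarithm has expected magnitude $O(\ell)$. It is too small with probability $o(1)$. The second product is determined by $A'$. Each of its negative moments of fixed order $q$ is polynomial in $m$, since $\mathbb E(\xi_i/i)^{-q}\le e^{C_q/i}$ for large $i$. Taking $q$ large, it is too small with probability at most $e^{-jm}$. This proves (19).

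**A packing bound.** Fix $A'$, and let $0\le h\le f$ be supported on $\sigma$-good points. With $\eta'=4\eta+H(2\eta)/\varepsilon$, we claim that

$$\int(T'h)^p\,dy'\le e^{\eta'\kappa}c_n^\rho\,\sigma^{-2}\|h\|_p^p. \tag{20}$$

Regard $\mathcal S$ as a set of triples $(x,A,y)$, and define

$$W(A,y)=\int h(x)\varphi_\sigma(y-Ax)1_{\mathcal S}\,\nu(dx),\qquad \bar W(y')=\mathbb E_{A''}\int W\,dy''.$$

If $F>0$ and $\log F$ is $2\alpha\sqrt m/\tau$-Lipschitz, then goodness and (iii) imply

$$\int h(x)F(A'x)\,\nu(dx)\le4e^{\alpha\eta m}\int F\,\bar W\,dy'. \tag{21}$$

Take $\psi$ in dimension $k-\ell$, so that (8) still holds. Let $G(y')=\int\psi(y'-A'x)h(x)\,\nu(dx)$. Then $T'h\le2G$, and (21) with $\alpha=1$ gives $G\le4e^{\eta m}\psi*\bar W$. Applying (21) again, with $F=G^\rho*\varphi_b$ and $\alpha=\rho$, we get

$$\int(T'h)^p\le2\int(T'h)\,G^\rho\le8e^{\eta\kappa}\|\bar W\|_p\|G\|_p^\rho\le e^{2\eta\kappa+o(\kappa)}\|\bar W\|_p^p .$$

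Condition (iii) confines $y''$ to a set of volume $C^{r+\ell}$. Hence $\|\bar W\|_p^p\le e^{o(\kappa)}\,\mathbb E_{A''}\int W^p\,dy$.

Split $W=\sum_SW_S$ and $h=\sum_Sh_S$ according to the support of $x$. Let $\hat S$ index the entries of $g_\sigma(A,y)$ of magnitude at least $\beta/(2\sqrt m)$. If $W_S(A,y)>0$, then (i) and the support property of $f$ give $|S\triangle\hat S|\le2\eta n$. So at most $e^{nH(2\eta)}$ terms are nonzero at any point, and

$$W^p\le e^{\rho nH(2\eta)}\sum_SW_S^p .$$

Finally, decompose $y$ along the range of $A_S$ and its $r$-dimensional complement. A change of variables, Young's inequality and (ii) give

$$\int W_S^p\,dy\le\sigma^{-\rho r}(c_ne^{\eta m})^\rho\|h_S\|_p^p .$$

Since $\rho r=2$, these bounds combine to give (20).

**Summing over noise levels.** The ball has $\nu$-measure at most $N(2\pi eB^2/k)^{k/2}$. So there is a constant $C_1$ such that every $0\le h\le f$ obeys

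$$\int(T'h)^p\le\|\varphi_b\|_p^p\|h\|_1^p\le e^{C_1\kappa}c_n^\rho\|h\|_p^p .$$

Let $\sigma_i=2^{-i}\sigma_0$, and let $I=O(\kappa)$ be the first index with $\sigma_I^{-2}\ge e^{C_1\kappa}$. At $\sigma=\sigma_I$, inequality (20) then holds without any goodness assumption.

Given $A'$, write $f=\sum_{i=0}^If_i$ as follows. For $i<I$, the function $f_i$ is the restriction of $f$ to points whose first good level is $\sigma_i$. The function $f_I$ is the remainder. For $i\ge1$, (19) at level $\sigma_{i-1}$ gives

$$\sigma_i^{-2}\,\mathbb E\|f_i\|_p^p\le\big(16R/\zeta^2+\sigma_I^{-2}e^{-jm}\big)\|f\|_p^p .$$

For large $j$ the right side is at most $C(1+R)\|f\|_p^p$. This last bound is trivial for $i=0$. By (20),

$$\|T'f\|_p^p\le C(I+1)^pe^{\eta'\kappa}c_n^\rho(1+R)\|f\|_p^p .$$

Comparison with (18) gives $\log(1+R)\ge\log\Gamma-(\eta'+4\eta)\kappa$. Now $\eta'\to0$ as $\eta\to0$, and $\Lambda_r(\varepsilon)$ is bounded away from zero by Theorem 2. Lemma 5(a) completes the proof. ∎

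## VI. PROOF OF LEMMA 5

We use two elementary facts about $L^p\to L^p$ norms. They multiply under tensor products, by Fubini's theorem. Also, if the domain is split into $M$ cells, the $p$th power of the norm is at most $M^\rho$ times its largest value on a cell, by Hölder's inequality.

**Part (a).** Let $\gamma_d(j)$ be the value of $\rho^{-1}\log\Gamma$ in dimension $d$ with sparsity $j$. On a single subspace, the $p$th power of the norm of $U$ is $a^{d-j}$. Hence $0\le\gamma_d(j)\le\log\binom dj$. Product test functions show that $\gamma_{d+d'}(j+j')\ge\gamma_d(j)+\gamma_{d'}(j')$.

Take the $d$th tensor power of the operator in (5), and split its domain according to $j$. This gives

$$0\le\frac d\rho\log\theta_r(\lambda)-\max_{0\le j\le d}\{\gamma_d(j)+j\log\lambda\}\le\log(d+1). \tag{22}$$

With $d=n$, we obtain $\gamma_n(k)\le n\Lambda_r(k/n)$.

With $d=\lfloor\sqrt n\rfloor$, (22) shows that the concave envelope of $\gamma_d$ at $dk/n$ is at least $d\Lambda_r(k/n)-\log(d+1)$. Write this value of the envelope as $\alpha\gamma_d(j_1)+(1-\alpha)\gamma_d(j_2)$, where $\alpha j_1+(1-\alpha)j_2=dk/n$.

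Apply superadditivity to $\lfloor\alpha n/d\rfloor$ blocks of type $(d,j_1)$, $\lfloor(1-\alpha)n/d\rfloor$ blocks of type $(d,j_2)$, and one block holding what remains. This yields

$$\gamma_n(k)\ge n\Lambda_r(k/n)-(n/d)\log(d+1)-2d .$$

Part (a) follows by equicontinuity.

**Part (b).** The key step compares the random matrix with direct observation of $x$. Let $\mu$ be a finite nonzero positive measure on $\mathbb R^n$, and let $A_j$ be a $j\times n$ standard Gaussian matrix. Put

$$Z=\int\varphi(y-A_jx)\,\varphi(z-\sqrt s\,x)\,\mu(dx),\qquad F(j,s)=\log\Big(a^{-j-n}\,\mathbb E\iint Z^p\,dy\,dz\Big).$$

**Lemma 8.** *For all $\eta,B>0$ there is a constant $C(\eta,B)$ with the following property. For all $m,n\ge1$, all $\rho\in(0,1]$, and all $\mu$ supported in a ball of radius $B$,*

$$\Big|F(m,0)-\sup_{0<t\le1}\Big\{F(0,mt)+\frac{\rho m}2(\log t+1-t)\Big\}\Big|\le\eta\rho m+C(\eta,B).$$

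The proof is in Section VI-A. Let $f_s(x)=s^{-k/2}f(x/\sqrt s)$, and define

$$\Gamma(f,s)=a^{-(n-k)}\|Uf_s\|_p^p/\|f_s\|_p^p\le\Gamma .$$

Take $\mu$ to be the image of $f\nu$ under $x\mapsto x/b$. With $s=mt/b^2$,

$$\|T_bf\|_p^p=b^{-\rho m}a^me^{F(m,0)},\qquad e^{F(0,mt)}=a^{-k}s^{-\rho k/2}\,\Gamma(f,s)\|f\|_p^p .$$

Since $m-k=o(m)$ and $\kappa\to\infty$, Lemma 8 gives

$$\frac{\|T_bf\|_p^p}{\|f\|_p^p}=e^{o(\kappa)}c_n^\rho\sup_{0<t\le1}\Gamma(f,mt/b^2)\,t^{\rho(m-k)/2}e^{-\kappa t/2}. \tag{23}$$

This proves (b).

**Part (c).** Split the domain of $U$ into at most $3^n$ cells, according to the support and the set $J$ of nonzero entries of magnitude below $\beta$. Each coordinate in $J$ contributes a factor at most $a(2\beta)^\rho\le\beta^\rho$ to the $p$th power of the norm. On the union of the cells with $|J|>\eta n$, that power is thus at most $a^{n-k}(3\beta^\eta)^{\rho n}$. Choose $\beta$ with $3\beta^\eta<1$, and discard these cells.

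Next discard the part of the kernel where $\|z-x\|>4\sqrt n$. This part has $L^1$ norm at most $e^{-9n/2}$ and $L^\infty$ norm at most $N$. The $p$th power of its $L^p$ norm is therefore at most $2^ne^{-9n/2}=o(a^{n-k})$.

Since $\|U\|^p\ge a^{n-k}$, the remaining operator $U'$ obeys $\|U'\|\ge\|U\|/2$. Localize it as in (17): restrict the input to a ball of radius $K\sqrt n$, restrict the dual function to the concentric ball of radius $(K+4)\sqrt n$, and average over centers. Hölder's inequality gives

$$\|U'\|^p\le(1+4/K)^{\rho n}\sup_o\big\|U'1_{\{\|x-o\|\le K\sqrt n\}}\big\|^p .$$

Take $K$ to be a large constant and rescale by $\sqrt m$. We obtain $f\ge0$ with the stated support and $\Gamma(f,m)\ge e^{-\eta\kappa}\Gamma$. Taking $t=b^2$ in (23) proves (c). ∎

### A. Proof of Lemma 8

By translation, assume that the ball is centered at the origin. Fix $(j,s)$, and let $\mathbb E_*$ be expectation over $(A_j,y,z)$ under the law tilted by $Z^p$.

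Let $\langle\cdot\rangle$ denote the posterior average, obtained by normalizing the integrand of $Z$. Write $\bar x$ and $\Sigma$ for the posterior mean and covariance, and put

$$V=\operatorname{tr}\Sigma,\qquad v(j,s)=\mathbb E_*V\le B^2,\qquad \Delta(j,s)=\mathbb E_*\Big[\|\Sigma\|_F^2+\big\langle(\|x-\bar x\|^2-v)^2\big\rangle\Big].$$

**Changing $s$.** We first show that

$$\partial_sF=-\frac\rho2v,\qquad \partial_sv\le-\frac\rho4\Delta. \tag{24}$$

Let $W(h,s)=\int e^{h\cdot x-s\|x\|^2/2}\varphi(y-A_jx)\,\mu(dx)$. Integrating against $a^{-n}Z^p\,dz$ is the same as averaging with weight $W^p$ over $h\sim\mathcal N(0,(s/p)I)$. Differentiation in $s$ therefore acts as $\mathcal L=\partial_s+\nabla^2/(2p)$, where $\nabla^2$ is the Laplacian in $h$. Bounded support justifies differentiating under the integrals.

The function $\log W$ has gradient $\bar x$, Hessian $\Sigma$, and $s$-derivative $-(V+\|\bar x\|^2)/2$. With $Q=\langle(\|x-\bar x\|^2-V)^2\rangle$, it follows that

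$$\nabla^2V=Q-2\|\Sigma\|_F^2,\qquad \partial_sV=-\tfrac12\nabla^2V-\|\Sigma\|_F^2-\bar x\cdot\nabla V .$$

Consequently,

$$\mathcal LW^p=-\frac\rho2VW^p,\qquad \mathcal L(W^pV)=-W^p\Big[\frac\rho2V^2+\frac1p\|\Sigma\|_F^2+\frac\rho{2p}Q\Big].$$

The first identity gives $\partial_sF$. The two together give

$$-\partial_sv=\mathbb E_*\Big[\frac\rho2(V-v)^2+\frac1p\|\Sigma\|_F^2+\frac\rho{2p}Q\Big].$$

As $p\le2$, this proves (24).

**Adding a row.** Let $\mathbf a\sim\mathcal N(0,I_n)$ be a new row, and let $\mathbb E$ average over $\mathbf a$ and the tilted law. Put $q(u)=\langle\varphi(u-\mathbf a\cdot(x-\bar x))\rangle$ and $g=\varphi_{\sqrt{1+v}}$. Then

$$e^{F(j+1,s)-F(j,s)}=a^{-1}\,\mathbb E\int q^p,\qquad a^{-1}\int g^p=(1+v)^{-\rho/2}.$$

Let $\chi(u)=(2\pi(2+u))^{-1/2}$, which is $\frac1{10}$-Lipschitz on $[0,\infty)$. With independent posterior samples $x,x'$, Gaussian integration gives

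$$\mathbb E\int(q-g)^2=\mathbb E_*\big\langle\chi(\|x-x'\|^2)-2\chi(\|x-\bar x\|^2+v)+\chi(2v)\big\rangle\le\sqrt\Delta .$$

The inequality uses $\big\langle((x-\bar x)\cdot(x'-\bar x))^2\big\rangle=\|\Sigma\|_F^2$.

On $(0,1]$, the derivative of $(u^p-u)/\rho$ has magnitude at most $\max(1,\log(1/u))\le u^{-1/2}$. Both $q$ and $g$ are densities bounded by one, with expected second moment $1+v$. Splitting the integral at $|u|=K$ and using Hölder's inequality, we find

$$\Big|\mathbb E\int q^p-\int g^p\Big|\le2\rho\,\mathbb E\int|q-g|^{1/2}\le2\rho\Big[(2K)^{3/4}\Delta^{1/8}+2\sqrt{(1+B^2)/K}\Big].$$

The second moment bound also keeps $\mathbb E\int q^p\ge\int(\mathbb Eq)^p$ and $\int g^p$ above a positive constant that depends only on $B$. We may therefore take logarithms. Choosing $K$ large gives

$$\Big|F(j+1,s)-F(j,s)+\frac\rho2\log(1+v)\Big|\le\rho\,(\eta+C\Delta), \tag{25}$$

with $C$ depending only on $\eta$ and $B$.

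**Interpolation.** Let $s_m$ be uniform on $[0,\eta m]$. For $j=m-1,\dots,0$, put $v_j=v(j,s_{j+1})$ and $s_j=s_{j+1}+t_j$. We use two choices of step: a constant $t_j=t\in(0,1]$, or $t_j=1/(1+v_j)$.

By (24), $v$ is nonincreasing in $s$. For either choice, $s_j$ thus increases with $s_{j+1}$ at slope at least one. So every $s_j$ has density at most $1/(\eta m)$.

By (24) and (25), the difference $F(j+1,s_{j+1})-F(j,s_j)$ equals $\frac\rho2[t_jv_j-\log(1+v_j)]$ up to an error of at most

$$\rho\big[\eta+C\Delta(j,s_{j+1})+v(j,s_{j+1})-v(j,s_{j+1}+1)\big].$$

Also by (24),

$$\int_0^\infty\Delta(j,s)\,ds\le4B^2/\rho,\qquad \int_0^\infty[v(j,s)-v(j,s+1)]\,ds\le B^2 .$$

The expected errors therefore sum to at most $\eta\rho m+C(\eta,B)$. Removing $s_m$ from the two endpoints costs at most $B^2\eta\rho m$. Up to these errors,

$$F(m,0)=\mathbb E\Big[F\Big(0,\sum_jt_j\Big)+\frac\rho2\sum_j\big(t_jv_j-\log(1+v_j)\big)\Big].$$

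Finally, $tv-\log(1+v)\ge\log t+1-t$, with equality when $t=1/(1+v)$. Constant steps give the lower bound on $F(m,0)$. The second choice of steps, with concavity of the logarithm, gives the upper bound. Rescaling $\eta$ completes the proof. ∎

## VII. PROOF OF THEOREM 2

**Lower bound.** Write $\varepsilon_n=k/n$, and set

$$\beta=\rho(1-\varepsilon_n),\qquad \alpha=\frac{1-\varepsilon_n}{1+\beta},\qquad Q=\frac{2\pi}{p(1-\varepsilon_n)}.$$

For $f(x)=e^{-\alpha\|x\|^2/2}$ and $g(z)=e^{-\beta\|z\|^2/2}$, Gaussian integration gives

$$\int g\,Uf=NQ^{k/2}(1+\beta)^{-(n-k)/2},\qquad \|f\|_p^p=N\big(Q(1+\beta)\big)^{k/2},\qquad \|g\|_{p/\rho}^p=Q^{\rho n/2}.$$

By Hölder's inequality,

$$\Gamma\ge N^\rho(1-\varepsilon_n)^{\rho(n-k)/2}\Big[\frac{p^{\,p(1-\varepsilon_n)}}{(1+\beta)^{1+\beta}}\Big]^{n/2}.$$

The bracket is at least one, because $u\log u$ is convex and $1+\beta=\varepsilon_n+(1-\varepsilon_n)p$. Lemma 5(a), with $r$ fixed, gives the stated lower bound. That bound is at least $H(\varepsilon)/2>0$.

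**Monotonicity.** Let $p<p'$ correspond to $r+1$ and $r$, and take $m=k$. Let $T$ be $T_b$ restricted to the ball that Lemma 5(c) provides for $p$. Since $\|T\|_{1\to1}\le1$, the Riesz–Thorin theorem gives

$$\|T\|_{p\to p}^{p/(p-1)}\le\|T\|_{p'\to p'}^{p'/(p'-1)}.$$

By Lemma 5, the left side is at least $c_n\exp\{n\Lambda_{r+1}(\varepsilon)-2\eta m-o(n)\}$. The right side is at most $c_n\exp\{n\Lambda_r(\varepsilon)+o(n)\}$. Now let $n\to\infty$ and $\eta\to0$.

**The case $r=2$.** Here $p=2$, and $\theta_2(\lambda)$ is the norm of the operator in (5) composed with its adjoint. In the Fourier domain, this composition is multiplication by $\lambda e^{-\xi^2}$ plus the projection onto $\pi^{-1/4}e^{-\xi^2/2}$. Its spectrum above $\lambda$ consists of the roots $\theta$ of

$$1=\frac1{\sqrt\pi}\int\frac{e^{-\xi^2}}{\theta-\lambda e^{-\xi^2}}\,d\xi=\frac{\operatorname{Li}_{1/2}(\lambda/\theta)}{\lambda}.$$

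The function $\operatorname{Li}_{1/2}$ increases from $0$ to $\infty$ on $(0,1)$, so there is exactly one root. Thus $\lambda=\operatorname{Li}_{1/2}(z)$ and $\theta_2(\lambda)=\lambda/z$ for a unique $z\in(0,1)$. Substitution in (5) gives the formula for $\Lambda_2$.

Finally, take $z=\varepsilon$ and use $\operatorname{Li}_{1/2}(\varepsilon)<\varepsilon/(1-\varepsilon)$. This gives $\Lambda_2(\varepsilon)<H(\varepsilon)$. ∎

## VIII. DISCUSSION

For Gaussian matrices, linear sparsity and $2\le m-k=o(n)$, the logarithm of the minimax noise sensitivity is now determined to first order. Counting supports overestimates it, because the fitted coefficients carry information about which support is correct, even in the worst case. For example, at $\varepsilon=0.2$ and $m=k+2$ the sensitivity grows by a factor of about $1.549$ per coordinate, while the number of supports grows by a factor of about $1.649$.

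These results concern exponents only. They do not identify factors of size $e^{o(n/r)}$, and (6) gives no sharp value at a fixed $\delta>\varepsilon$ or when $k/n\to0$. The estimator also examines every support, as ML does. Finding the subexponential factors, and a closed form for $\Lambda_r$ with $r\ge3$, are natural next problems.
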